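# How Many Convolutions Does Feedback Need? Spectral Control without a Real Closed-Loop Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double Spectral Control imitates a linear dynamical controller by convolving twice with Hankel filters, assuming that both the controller and the closed loop have real poles. We drop the assumption on the closed loop and determine how many convolutions are then needed. For stability margin $\gamma$, peak sensitivity $\mu$ and loop gain $g$, the worst-case answer over non-oscillatory plants is, up to logarithmic factors,
$$D=\min\{\mu g,\ \mu^{1/3}\gamma^{-2/3},\ \gamma^{-1}\}.$$
The same quantity is the optimal number of features in any linear parameterization of the controls. We give an online algorithm that attains it with regret $O(\sqrt T/\gamma^{6.5})$ and extends to all stable plants.

## 1 Introduction

Online control studies how to regulate a system whose disturbances and costs are chosen by an adversary. We consider a known, partially observed linear dynamical system, the *plant*,
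$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t,$$
with state $x_t\in\mathbb R^d$, control $u_t\in\mathbb R^n$ and observation $y_t\in\mathbb R^p$. After seeing $y_t$ and playing $u_t$, the learner is shown a convex cost $c_t$.

**Regret against Dynamical Controllers.** The benchmark is a class $\Pi$ of linear dynamical controllers (LDCs), each run on the realized disturbances:
$$\mathrm{Regret}_T(\Pi)=\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y^\pi_t,u^\pi_t).$$
If closed-loop responses decay like $(1-\gamma)^t$, the standard convex relaxation learns $\tilde O(1/\gamma)$ coefficient matrices [3]. Double Spectral Control (DSC), of Brahmbhatt, Buzaglo, Druchyna and Hazan [1], learns only polylogarithmically many. It uses one convolution with Hankel filters for the controller and a second for the loop around it.

**Feedback Creates Oscillation.** Hankel filters are built for real poles, and feedback does not preserve real poles. Two first-order systems in a loop can already ring. The analysis of DSC therefore assumes a real spectrum for the closed loop too, and describes this as a requirement of the analysis alone. This raises a question: *if only the controller is assumed to have real poles, how many convolutions does closing the loop cost?*

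We answer in terms of two classical design quantities [12]. If $L$ is the loop transfer function, they are the *loop gain* $\|L\|_\infty\le g$ and the *peak sensitivity* $\|(I-L)^{-1}\|_\infty\le\mu$. The latter is the usual measure of robustness, and is a small constant in a well-designed loop.

### 1.1 Our Contributions

**The depth of spectral control.** We prove that $\tilde\Theta(D)$ stacked Hankel convolutions with polynomially bounded coefficients are necessary and sufficient, with $D$ as in Table 1. Robustness alone reduces the depth from $\gamma^{-1}$ to $\gamma^{-2/3}$, and no further. The depth becomes polylogarithmic if, in addition, the loop gain is bounded or the controller is of lead–lag type.

**New algorithm: Cascade Control.** We give an online algorithm with $\tilde O(D)$ recursive filters and regret $O(\sqrt T/\gamma^{6.5})$, compared with $\tilde O(\sqrt T/\gamma^{11})$ for DSC. It also handles plants with complex eigenvalues or Jordan blocks, using $O(d^2)$ times as many filters. No bound depends on the order of the benchmark controller.

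**A lower bound for all features.** No linear parameterization can use fewer than $\Omega(D)$ features, even if they are nonlinear, time-varying and tailored to the plant. In particular, the closed-loop assumption of DSC cannot simply be deleted.

| Assumption on the real-pole controller | $D$ |
|---|---|
| Stable closed loop only | $\gamma^{-1}$ |
| Peak sensitivity $\le\mu$ | $\min\{\mu^{1/3}\gamma^{-2/3},\gamma^{-1}\}$ |
| Peak sensitivity $\le\mu$, loop gain $\le g$ | $\min\{\mu g,\mu^{1/3}\gamma^{-2/3},\gamma^{-1}\}$ |
| Peak sensitivity $\le\mu$, scalar lead–lag | $\min\{\mu,\gamma^{-1}\}$ |

*Table 1: The number of convolutions, and also of features, is $\tilde\Theta(D)$ in the worst case over non-oscillatory plants. To our knowledge, the best previous feature count in every row is $\tilde O(1/\gamma)$ [3].*

### 1.2 Related Work

**Online Control.** Agarwal et al. [2] introduced disturbance-action learning, and Simchowitz, Singh and Hazan [3] treated partial observation. Our learning analysis follows theirs. Xu [4] recently obtained sharp regret rates for general policy classes under full observation, invoking spectral filters only under additional eigenvalue assumptions. Our concern is the size of the parameterization.

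**Spectral Filtering.** Hankel filters are due to Hazan, Singh and Zhang [5]. They were brought to online control in [6, 1], and to distributed control in [7]. They can be distilled into recurrences [8, 9]. These works do not bound the oscillation that a real-pole controller can introduce.

**Depth and Oscillation.** Ran-Milo et al. [10] show that real state-space models need very large dimension or weights to express oscillations. Bao et al. [11] show that depth can reduce the weights of a linear state-space model. Our depth theorem is a tradeoff of this kind, with matching bounds for closed-loop responses.

**Orthonormal Bases.** Repeating an all-pass block to generate a basis is classical [13, 14]. So are the study of such bases for a prescribed pole region [15] and their use in adaptive control [16]. Our contribution is to find the region that feedback can reach, and to show that low-order controllers already force the resulting filter count. The term $\mu g$ is analogous to the condition number in decay estimates for inverses of banded matrices [17].

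### 1.3 Paper Structure

- Section 2 describes the two parameterizations and the algorithm.
- Section 3 gives the assumptions and benchmark classes.
- Section 4 derives the theorems from four lemmas.
- Appendices A, B and C contain the approximation, learning and lower-bound proofs.

## 2 Our Method

As in [3, 1], we filter the *natural observations* $y^{\rm nat}_t$, the outputs under zero control. We identify a sequence $(f_i)_{i\ge0}$ with $f(z)=\sum_if_iz^{-i}$, so that convolution is multiplication.

**Stacked Hankel filters.** Let $(\sigma_i,\phi_i)$ be the eigenpairs, in decreasing order, of the $m\times m$ matrix
$$H_{ij}=\frac{(1-\gamma)^{i+j-1}}{i+j-1}.$$
Put $\varphi_0=1$ and $\varphi_i=\sigma_i^{1/4}\phi_i$, supported on lags $0,\dots,m-1$. The *depth-$k$ spectral class* with $h$ filters and radius $R$ consists of the controls
$$u(M)=\sum_{\mathbf i\in\{0,\dots,h\}^k}M_{\mathbf i}\,(\varphi_{i_1}*\cdots*\varphi_{i_k}*y^{\rm nat}),\qquad M_{\mathbf i}\in\mathbb R^{n\times p},\quad\|M\|\le R.$$
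DSC is the case $k=2$. It lets $h$ and $m$ differ between layers, which our lower-bound proof also permits.

**An orthonormal cascade.** Let $E$ be a finite subset of the unit circle $\mathbb T$; the basic case is $E=\{1\}$. With $J=\lfloor\log_2(1/\gamma)\rfloor$, define
$$b_a(z)=\frac{1-\bar az}{z-a},\qquad \Theta=\prod_{\zeta\in E}\prod_{j=1}^Jb_{(1-2^{-j})\zeta}.$$
List the poles of $\Theta^k$ with multiplicity as $a_1,\dots,a_N$, where $N=k|E|J$. Let $\mathcal V_k$ be the space of strictly proper rational functions with denominator $\prod_j(z-a_j)$. The Takenaka–Malmquist functions
$$\psi_j(z)=\frac{\sqrt{1-|a_j|^2}}{z-a_j}\prod_{i<j}b_{a_i}(z)$$
form an orthonormal basis of $\mathcal V_k$ in $\ell_2$ [14]. With the discount $\rho=1-\gamma/4$, the cascade features and controls are
$$f_{t,j}=\sum_{i\ge1}\rho^i\psi_{j,i}\,y^{\rm nat}_{t-i},\qquad u_t(M)=\mathrm{Re}\sum_{j=1}^NM_jf_{t,j},\qquad M_j\in\mathbb C^{n\times p}.\tag{1}$$

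### 2.1 Algorithm Overview

The algorithm computes (1) recursively, without storing a history. It runs projected gradient descent on $\ell_t(M)=c_t(y_t(M),u_t(M))$, where $y_t(M)$ is the observation had $M$ been used throughout.

**Algorithm 1: Cascade Control**

1. **Input:** directions $E$, depth $k$, radius $R_M$, step size $\eta$.
2. Set $M^1=0$, $\hat x_1=0$ and all $f_{1,j}=0$.
3. For $t=1,\dots,T$:
   - Observe $y_t$ and set $q=y_t^{\rm nat}=y_t-C\hat x_t$.
   - Play $u_t=u_t(M^t)$ and set $\hat x_{t+1}=A\hat x_t+Bu_t$.
   - For $j=1,\dots,N$, set $f_{t+1,j}=\rho\big(a_jf_{t,j}+\sqrt{1-|a_j|^2}\,q\big)$, then $q\leftarrow\sqrt{1-|a_j|^2}\,f_{t,j}-\bar a_jq$.
   - Let $M^{t+1}$ be the projection of $M^t-\eta\nabla\ell_t(M^t)$ onto $\{\|M\|\le R_M\}$.

## 3 Preliminaries

### 3.1 Notation

Matrices carry the operator norm. Coefficient arrays $M$ are treated as real vectors with the Euclidean norm, and $\|\cdot\|_\infty$ is the supremum on $\mathbb T$. We write $v_\alpha=(1,\alpha,\alpha^2,\dots)=z/(z-\alpha)$.

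The symbol $C_\kappa$ denotes a sufficiently large constant, polynomial in $\kappa$, that may change between occurrences. The notation $\tilde O$ hides such constants and powers of logarithms of $T,d,p,1/\gamma,1/\varepsilon$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 3.2 Setting

Let $0<\gamma\le1/2$ and $\kappa,W\ge1$. All states and controls vanish for $t\le0$.

**Assumption 3.1.** We have $\|B\|,\|C\|\le\kappa$, $\|A^i\|\le\kappa(1-\gamma)^i$ and $\|w_t\|\le W$.

**Assumption 3.2.** Each $c_t$ is convex. For every $\mathcal R\ge1$, its subgradients in $y$ and in $u$ have norm at most $G\mathcal R$ when $\|y\|,\|u\|\le\mathcal R$.

**Definition 3.3.** A *real-pole LDC* is a controller $s_{t+1}=A_\pi s_t+B_\pi y_t$, $u_t=C_\pi s_t$, of any order, such that:

1. $A_\pi$ has eigenvalues in $[0,1-\gamma]$ and is diagonalizable with condition number at most $\kappa^2$.
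2. $\|B_\pi\|,\|C_\pi\|\le\kappa$.
3. $\mathcal A=\begin{bmatrix}A&BC_\pi\\B_\pi C&A_\pi\end{bmatrix}$ satisfies $\|\mathcal A^i\|\le\kappa^2(1-\gamma)^i$.

These are the first three conditions of [1]. The fourth asks a lifted closed-loop matrix $\mathcal A_{CL}$ to be real-diagonalizable in the same sense. That matrix stores $m$ delayed states, so $\|\mathcal A_{CL}^m\|\ge1$, whereas the condition gives $\|\mathcal A_{CL}^m\|\le\kappa^2e^{-\gamma m}$. Read literally, it therefore fails once $m>2\gamma^{-1}\log\kappa$, which includes the memory chosen in [1]. This is a further reason to do without it.

Define the transfer functions
$$P=C(zI-A)^{-1}B,\quad K=C_\pi(zI-A_\pi)^{-1}B_\pi,\quad L=PK,\quad S=(I-L)^{-1},\quad Q=KS.$$
The pair $(x^\pi_t-x_t^{\rm nat},s_t)$ evolves under $\mathcal A$ with input $(0,B_\pi y_t^{\rm nat})$. Hence
$$u^\pi=Q*y^{\rm nat},\qquad Q_0=0,\qquad\|Q_i\|\le\kappa^4(1-\gamma)^{i-1}.\tag{2}$$

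**Definition 3.4.** For $\mu,g\in[1,\infty]$, we consider two benchmark classes.

- $\Pi(\mu,g)$ contains the real-pole LDCs with $\|S\|_\infty\le\mu$ and $\|L\|_\infty\le g$. For this class, $D=\min\{\mu g,\mu^{1/3}\gamma^{-2/3},\gamma^{-1}\}$.
- For $n=p=1$, the lead–lag class $\Pi_{\rm LL}(\mu)$ contains the real-pole LDCs with $\|S\|_\infty\le\mu$ such that $K=0$ or all finite zeros of $K$ lie in $[0,\infty)$. For this class, $D=\min\{\mu,\gamma^{-1}\}$.

From now on, $\Pi$ is either class.

**Definition 3.5.** The set $E$ consists of $1$ and the directions $\lambda/|\lambda|$ of the nonzero eigenvalues of $A$. For $\Pi_{\rm LL}$ with $P\ne0$, we add the directions of the nonzero zeros of $P$. Thus $|E|\le2d$. Put $\beta=1$ if $A$ is diagonalizable with condition number at most $\kappa^2$, and $\beta=d$ otherwise. The plant is *non-oscillatory* if $E=\{1\}$ and $\beta=1$.

**Definition 3.6.** A family of controls *$\varepsilon$-approximates* $\Pi$ if for each $\pi\in\Pi$ some member satisfies $\|u_t(M)-u_t^\pi\|\le\varepsilon W$ for all $t\le T$ and all admissible disturbances.

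## 4 Main Results and Analysis Overview

Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 4.1 (Main Theorem).**

(a) *For every non-oscillatory plant and $\varepsilon\in(0,1)$, the depth-$k$ spectral class $\varepsilon$-approximates $\Pi$ for some*
$$k=\tilde O(D),\qquad h=\tilde O(1),\qquad 1/\gamma\le m=\tilde O(1/\gamma),\qquad R=\tilde O\big(\sqrt{pD/\gamma}\big).$$

(b) *Let $\kappa,\mu,g\ge C_0$ and $T\ge1/\gamma$. There is a non-oscillatory plant with $d=n=p=1$ on which every spectral class with $m\ge1/\gamma$ and $k,h,R\ge1$ that $(\gamma/C_0)$-approximates $\Pi$ satisfies*
$$k\log\frac{h+1}{\gamma}+\log R\ \ge\ \frac{D}{C_0J}.$$

So when $h$ and $R$ are at most polynomial in $T/\gamma$, as in DSC, the required depth is $\tilde\Theta(D)$.

**Theorem 4.2 (Regret).** *Under Assumptions 3.1 and 3.2, run Algorithm 1 with*
$$k=\big\lceil C_\kappa\beta DJ\log(|E|T/\gamma)\big\rceil,\qquad R_M=\kappa^4\sqrt{p/\gamma},\qquad\eta=\frac{\gamma^{11/2}}{12G\kappa^{10}W^2\sqrt T}.$$
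*It uses $N=\tilde O(\beta|E|D)$ filters and achieves*
$$\mathrm{Regret}_T(\Pi)\le24\,G\kappa^{18}pW^2\,\frac{\sqrt T}{\gamma^{13/2}}.$$

**Theorem 4.3 (Arbitrary features).** *In the setting of Theorem 4.1(b), let $u_t(M)=\sum_{j=1}^NM_j\Phi_{t,j}$ with $M\in\mathbb R^N$ and $1\le N\le D/C_0$. The features $\Phi_{t,j}$ may be any real functions of the disturbance sequence. Then there are disturbances and costs with $W=G=1$, fixed in advance, on which some $\pi\in\Pi$ pays zero and every $M$ pays at least $\gamma^2T/C_0$.*

The intuition for the exponent $2/3$ is as follows. At frequency $\omega$, a real-pole plant and controller each have gain $O(1/\omega)$, so $L$ has slope $O(\omega^{-3})$. Since $|1-L|\ge1/\mu$ on $\mathbb T$, a closed-loop pole at that frequency has decay rate at least about $\max\{\omega^3/\mu,\gamma\}$. The depth is governed by the ratio of frequency to decay rate, which is largest when $\omega^3=\mu\gamma$.

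The first lemma makes this precise. Let $\Delta(z)=\mathrm{dist}(z,E)$ and
$$\Gamma(X)=\{z:\ |z|\le1-\gamma/2,\ \ \Delta(z)\le X(1-|z|)\}.$$

**Lemma 4.4 (Closed-loop damping).** *For $X=C_\kappa\beta DJ$, every $\pi\in\Pi$ satisfies $\|Q(z)\|\le C_\kappa/\gamma^3$ for all $z\notin\Gamma(X)$.*

**Lemma 4.5 (Cascade approximation).** *For this $X$ and every $\pi\in\Pi$, there is $M^\pi$ with $\|M^\pi\|\le R_M$ whose controls (1) satisfy*
$$\|u_t(M^\pi)-u_t^\pi\|\le C_\kappa\sqrt p\,|E|\,W\gamma^{-11/2}e^{-k/(100X)}$$
*for all $t$ and all admissible disturbances. If $E=\{1\}$, then $M^\pi$ is real.*

For the lower bounds, we build many controllers that ring at different frequencies. We then show that stacking Hankel filters adds few effective dimensions per layer.

**Lemma 4.6 (Resonant family).** *There is an absolute constant $C_1$ with the following property. If $\kappa,\mu,g,D\ge C_1$, there are a scalar plant with $A=\alpha_1\in[1/2,1-\gamma]$ and $B=C=1$, an integer $1\le\tau\le1/\gamma$, and a finite family $\mathcal F\subset\Pi$ as follows. Let $w_t=1$ for $t=0,\tau,2\tau,\dots$ and $w_t=0$ otherwise. Then $|u_t^\pi|\le C_1$ on $\mathcal F$. Moreover, for each window $I_l=\{l\tau+1,\dots,(l+1)\tau\}$ and each subspace $V\subset\mathbb R^\tau$ with $\dim V\le D/C_1$,*
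$$\frac1{|\mathcal F|}\sum_{\pi\in\mathcal F}\mathrm{dist}(u^\pi|_{I_l},V)^2\ge\frac{\gamma^2\tau}{C_1}.$$

For $E=\{1\}$, let $\mathcal W_j$ be the space of real proper rational functions with the denominator of $\Theta^j$. These spaces are nested, $\dim\mathcal W_j=jJ+1$, and $\mathcal W_i\mathcal W_j\subset\mathcal W_{i+j}$.

**Lemma 4.7 (Stacks are nearly low-dimensional).** *Let $\tau\le1/\gamma\le m$. In the seminorm $\|f\|_{(\tau)}=\sum_{i<\tau}|f_i|$, every product $\varphi_{i_1}\cdots\varphi_{i_k}$ is within $2^{-j/4}(20/\gamma)^k$ of $\mathcal W_j$, for every $j\ge0$.*

**Proof of Theorem 4.1.** Part (a) follows from Lemma 4.5 by simulating each cascade section with $\tilde O(1)$ Hankel layers. This is done in Appendix A.3.

For (b), the left side exceeds $1$, so we may assume $D>C_0J$. Use Lemma 4.6 on the first window, where $y^{\rm nat}_{1+i}=\alpha_1^i$. Put $j=\lfloor(D/C_1-1)/J\rfloor$, and let $V$ be the space $v_{\alpha_1}\mathcal W_j$ restricted to its first $\tau$ entries.

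The seminorm is submultiplicative, $\|v_{\alpha_1}\|_{(\tau)}\le1/\gamma$, and $\sum_{\mathbf i}|M_{\mathbf i}|\le(h+1)^{k/2}R$. Lemma 4.7 therefore gives
$$\mathrm{dist}(u(M)|_{I_0},V)\le\gamma^{-1}R\,(h+1)^{k/2}(20/\gamma)^k\,2^{-j/4}.$$
Some $u^\pi|_{I_0}$ is at distance at least $\gamma\sqrt{\tau/C_1}$ from $V$. If $C_0\ge2\sqrt{C_1}$, approximating it forces the right side to be at least $\gamma/(2\sqrt{C_1})$. Taking logarithms proves (b). ∎

**Proof of Theorem 4.2.** By Lemma 4.5 and the choice of $k$, each $\pi\in\Pi$ has a feasible $M^\pi$ with control error at most $\sqrt pW/\sqrt T$. Lemma B.1 converts this into the stated regret. ∎

**Proof of Theorem 4.3.** Take the disturbances of Lemma 4.6, and let $V_l$ be the span of the features on $I_l$. Sum the lemma's inequality over the complete windows, of which there are at least $T/(2\tau)$. Some $\pi\in\mathcal F$ then has
$$\sum_l\mathrm{dist}(u^\pi|_{I_l},V_l)^2\ge\frac{\gamma^2T}{2C_1}.$$
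The costs $c_t(y,u)=(u-u_t^\pi)^2/(4C_1)$ satisfy Assumption 3.2 with $G=1$. The controller $\pi$ pays zero and every $M$ pays at least $\gamma^2T/(8C_1^2)$, even if $M$ is chosen afresh in each window. ∎

For example, take $\mu=g=\infty$ and $T=\lceil\gamma^{-30}\rceil$ with $\gamma$ small. The DSC class has $\mathrm{polylog}(1/\gamma)$ features, so on this instance all its members trail some real-pole LDC by $\Omega(\gamma^{-28})$. The bound $\tilde O(\sqrt T/\gamma^{11})$ would allow only $\tilde O(\gamma^{-26})$.

Finally, the linear map $M\mapsto x_t(M)-x_t^{\rm nat}$ is a $d\times2npN$ matrix that obeys the plant recursion. Maintaining it gives $\nabla\ell_t$ from one subgradient of $c_t$, which yields the following.

**Corollary 4.8.** *Algorithm 1 takes $O(d^2npN)$ arithmetic operations in every round, and as much memory. Suppose $\mu$ and $g$ are polylogarithmic in $T/\gamma$, or just $\mu$ for the lead–lag class. Then both costs are $\mathrm{poly}(d,n,p,\kappa)\cdot\mathrm{polylog}(T/\gamma)$ for every plant satisfying Assumption 3.1.*

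## 5 Conclusions

The cost of closing a loop around a real-pole controller is determined by its peak sensitivity, loop gain and stability margin. One formula gives both the number of Hankel convolutions and the number of features. Classical frequency-domain conditions suffice for polylogarithmic spectral control, while robustness alone leaves a cost of $\tilde\Theta(\gamma^{-2/3})$.

### 5.1 Limitations

Our bounds match up to logarithmic factors, in the worst case over non-oscillatory plants, and for $\kappa,\mu,g$ above an absolute constant. We do not claim that the factor $\beta|E|$ or the regret exponent $13/2$ is optimal. The lower bounds concern linear parameterizations, and do not bound the running time of arbitrary algorithms. We assume exact arithmetic and a precomputed set $E$.

## A Approximation Results

### A.1 Damping of the closed loop

We first bound the open loop near the unit circle. The non-diagonalizable case is a resolvent estimate of the type studied in [18].

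**Lemma A.1.** *Let $z_0\in\mathbb T\setminus E$ and $r=\Delta(z_0)/(4\beta)$. On the disc $|z-z_0|\le r$, the functions $P$ and $K$ are analytic, $\|K\|\le\kappa^4/r$, and $\|P\|\le55\kappa^4/r$.*

*Proof.* Each ray $[0,\infty)\zeta$ with $\zeta\in E$ is at distance at least $\Delta(z_0)/2=2\beta r$ from $z_0$. It is therefore at distance at least $\beta r$ from the disc. All eigenvalues of $A$ and $A_\pi$ lie on these rays. This proves the claim for $K$, and for $P$ when $A$ is diagonalizable with condition number at most $\kappa^2$.

Otherwise $\beta=d$. Let $s=1+r$, and set
$$b(z)=\prod_{i=1}^d\frac{s(z-\lambda_i)}{s^2-\bar\lambda_iz},$$
where the $\lambda_i$ are the eigenvalues of $A$ with multiplicity. The function $b(z)(zI-A)^{-1}$ is analytic on $|z|\le s$. On the boundary, $|b|=1$ and $\|(zI-A)^{-1}\|\le\kappa/r$. The maximum principle gives $\|(zI-A)^{-1}\|\le\kappa/(r|b(z)|)$ inside. On our disc,
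$$\frac{|s^2-\bar\lambda_iz|}{s|z-\lambda_i|}\le1+\frac{s^2-|z|^2}{s|z-\lambda_i|}\le1+\frac4d.$$
Hence $1/|b|\le e^4<55$. ∎

We use two classical facts about a function $\Phi$ analytic on $|\xi|\le s$.

- *Two-constants theorem.* If $\|\Phi\|\le\Lambda$ on the disc and $\|\Phi\|\le g$ on the real diameter, with $g,\Lambda\ge1$, then $\|\Phi(\xi)\|\le g\Lambda^{4|\xi|/(\pi s)}$. Indeed, $\log\|\Phi\|$ is subharmonic, and the arc of a half-disc has harmonic measure at most $\frac4\pi\arctan(|\xi|/s)$ at $\xi$.
- *Borel–Carathéodory inequality.* If $\Phi$ is scalar and $\Phi(0)=0$, then $|\Phi(\xi)|\le\frac{2|\xi|}{s-|\xi|}\sup\mathrm{Re}\,\Phi$.

**Proof of Lemma 4.4.** For $|z|>1-\gamma/2$, (2) gives $\|Q(z)\|\le2\kappa^4/\gamma$. So suppose that $\delta=1-|z|\ge\gamma/2$ and $\Delta(z)>X\delta$. Write $X=8\beta Z$ with $Z\ge4$. Since $\Delta(z)\le2$, we have $\delta<1/16$.

Put $z_0=z/|z|$. Then $\Delta(z_0)\ge X\delta/2$, so the radius in Lemma A.1 satisfies
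$$\gamma\le Z\gamma/2\le Z\delta\le r\le1/2.\tag{3}$$
On that disc, $\|L\|\le55\kappa^8/r^2\le\Lambda:=55\kappa^8/\gamma^2$. It suffices to prove
$$\|(L(z)-L(z_0))S(z_0)\|\le1/2.\tag{4}$$
To see this, factor
$$I-L(z)=[I-(L(z)-L(z_0))S(z_0)]\,(I-L(z_0)),$$
so that (4) gives $\|S(z)\|\le2\|S(z_0)\|$. From $S=I+PQ$ we get $\|S(z_0)\|\le2\kappa^7/\gamma^2$. Since $\|K(z)\|\le\kappa^4/\gamma$, it follows that $\|Q(z)\|\le4\kappa^{11}/\gamma^3$.

We now consider each possible value of $D$.

*Case $D=1/\gamma$.* If $Z>D$, then (3) is impossible, so no such $z$ exists.

*Case $D=\mu^{1/3}\gamma^{-2/3}$.* The Schwarz lemma and (3) give
$$\|L(z)-L(z_0)\|\le\frac{110\kappa^8\delta}{r^3}\le\frac{440\kappa^8}{Z^3\gamma^2}.$$
So (4) holds when $Z\ge10\kappa^3D$.

*Case $D=\mu g$.* The function $\Phi(\xi)=L(z_0e^{i\xi})$ is analytic and bounded by $\Lambda$ for $|\xi|\le r/2$. It is bounded by $g$ for real $\xi$. By the two-constants theorem, $\|\Phi\|\le2g$ for $|\xi|\le r/(4\log\Lambda)$.

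The point $z$ corresponds to $|\xi|\le2\delta\le2r/Z$. When $Z\ge48D\log\Lambda$, the Schwarz lemma on the smaller disc gives
$$\|L(z)-L(z_0)\|\le\frac{24g\log\Lambda}{Z}\le\frac1{2\mu}.$$

*Case $D=\mu$, for the lead–lag class.* If $|L(z)|\le1/2$, then $|S(z)|\le2$ and the bound on $Q(z)$ is immediate. Otherwise $L\not\equiv0$. Its zeros lie on the rays, so it has none in the disc.

Apply Borel–Carathéodory to $\Phi(\xi)=\log(L(z+\xi)/L(z))$ on $|\xi|\le r/2$, where $\mathrm{Re}\,\Phi\le\log(2\Lambda)$. This gives $|\Phi(z_0-z)|\le8\log(2\Lambda)/Z$. For $Z\ge64\mu\log(2\Lambda)$, we obtain $|L(z)/L(z_0)-1|\le1/(4\mu)$. Since $|L(z_0)S(z_0)|=|S(z_0)-1|\le2\mu$, (4) follows.

In every case $Z=C_\kappa DJ$ suffices. ∎

### A.2 Approximation by the cascade

We use the following identity from rational interpolation [19]. For $|\lambda|<1$,
$$\frac1{z-\lambda}-\frac{\Theta(z)^k}{\Theta(\lambda)^k(z-\lambda)}\in\mathcal V_k,\tag{5}$$
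because the pole at $\lambda$ cancels. If $\lambda$ is a pole of $\Theta$, the second term is read as zero. We also use
$$|b_a(\lambda)|^2=1+\frac{(1-|a|^2)(1-|\lambda|^2)}{|\lambda-a|^2}.\tag{6}$$
In particular, $|b_a|$ is at least $1$ inside $\mathbb T$, equal to $1$ on $\mathbb T$, and at most $1$ outside.

Assumption 3.1 gives $\|y_t^{\rm nat}\|\le\kappa^2W/\gamma$, and therefore
$$\Big(\sum_{i\ge1}\rho^{2i}\|y_{t-i}^{\rm nat}\|^2\Big)^{1/2}\le F:=2\kappa^2W\gamma^{-3/2}.\tag{7}$$

**Proof of Lemma 4.5.** Let $\hat Q(z)=Q(\rho z)$, so that $Q_i=\rho^i\hat Q_i$. By (2),
$$\sum_i\|\hat Q_i\|_{\rm Frob}^2\le\frac{p\kappa^8}{\rho^2-(1-\gamma)^2}\le R_M^2.\tag{8}$$
Let $\sum_jM_j^\pi\psi_j$ be the entrywise orthogonal projection of $\hat Q$ onto $\mathcal V_k$. Then $\|M^\pi\|\le R_M$, and $M^\pi$ is real if $E=\{1\}$.

We next bound $|\Theta|$ from below on $\Gamma'=\Gamma(X)/\rho$. For $\lambda\in\Gamma'$,
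$$1-|\lambda|\ge\tfrac12(1-|\rho\lambda|)\ge\gamma/4,\qquad\Delta(\lambda)\le\Delta(\rho\lambda)+\gamma/4\le3X(1-|\lambda|).$$
Let $\zeta\in E$ be nearest to $\lambda$. Since $\Delta(\lambda)\in[\gamma/4,2]$, some $s=2^{-j}$ with $1\le j\le J$ has $s/\Delta(\lambda)\in[1/8,8]$. Applying (6) with $a=(1-s)\zeta$ gives
$$|\Theta(\lambda)|^2\ge1+\frac{s(1-|\lambda|)}{(s+\Delta(\lambda))^2}\ge1+\frac8{81}\cdot\frac1{3X}\ge e^{1/(50X)}.$$

The set $\Gamma'$ is a union of $|E|$ convex subsets of the unit disc, each containing $0$ in its interior. Its boundary is thus a Jordan curve of length at most $2\pi|E|$. By Lemma 4.4 and continuity, $\hat Q$ is analytic and bounded by $C_\kappa/\gamma^3$ on and outside this curve. It vanishes at infinity, so for $z\in\mathbb T$,
$$\hat Q(z)=\frac1{2\pi i}\oint_{\partial\Gamma'}\frac{\hat Q(\lambda)}{z-\lambda}\,d\lambda.$$
Replace the kernel $1/(z-\lambda)$ by the function in (5). This yields an approximant with entries in $\mathcal V_k$ and uniform error at most $C_\kappa|E|\gamma^{-4}e^{-k/(100X)}$. The $\ell_2$ error of the projection, in Frobenius norm, is at most $\sqrt p$ times this. Cauchy–Schwarz and (7) complete the proof. ∎

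### A.3 From the cascade to Hankel filters

Here $E=\{1\}$. We use the identity $\phi^\top H\phi=\int_0^{1-\gamma}\langle v_\alpha,\phi\rangle^2d\alpha$ for $\phi\in\mathbb R^m$. Part (i) below follows the rational-approximation approach of [20], and part (ii) localizes an argument of [5].

**Lemma A.2.** *Let $\alpha\in[0,1-\gamma]$.*

(i) *The $\ell_2$ distance from $v_\alpha$ to $\mathcal W_j$ is at most $2^{-j}\gamma^{-1/2}$. Also, $\sigma_i\le4^{-j}/\gamma$ for $i>jJ+1$.*

(ii) *For every unit vector $\phi\in\mathbb R^m$, we have $|\langle v_\alpha,\phi\rangle|\le3(1-\alpha)^{-1/2}(\phi^\top H\phi)^{1/4}$.*

*Proof.* (i) Some pole $a$ of $\Theta$ has $1-a$ within a factor of two of $1-\alpha$. Then
$$|\alpha-a|\le\tfrac12\max\{1-a,1-\alpha\}\le\tfrac12(1-a\alpha),$$
so $|\Theta(\alpha)|\ge2$. Applying (5) to $v_\alpha=1+\alpha/(z-\alpha)$ gives the distance bound. A unit vector orthogonal to $\mathcal W_j$ therefore has $\phi^\top H\phi\le4^{-j}/\gamma$. The min–max principle gives the eigenvalue bound.

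(ii) Put $s=1-\alpha$ and $f(x)=\langle v_x,\phi\rangle^2$. We have $\|v_x\|_2^2\le(1-x)^{-1}$ and $\|\partial_xv_x\|_2^2\le(1-x)^{-3}$. So $f(\alpha)\le1/s$, and $|f'|\le8/s^2$ on $[0,\max\{\alpha,1/2\}]$. Hence $f\ge f(\alpha)/2$ on a subinterval of length $f(\alpha)s^2/16$. Integrating gives $\phi^\top H\phi\ge f(\alpha)^2s^2/32$. ∎

**Proof of Theorem 4.1(a).** By Lemma 4.5, a real cascade with $N=\tilde O(D)$ filters $(\varepsilon/2)$-approximates $\Pi$. We reproduce its filters $\psi_j(z/\rho)$ in three steps.

*One section.* With $a\in[1/2,1-\gamma]$ and $\alpha=\rho a$, each factor of $\psi_j(z/\rho)$ has one of the forms
$$b_a(z/\rho)=\frac{1-a^2}{a}v_\alpha-\frac1av_0,\qquad\frac{\sqrt{1-a^2}}{z/\rho-a}=\frac{\sqrt{1-a^2}}a(v_\alpha-v_0).$$
In absolute value, the coefficient of $v_0$ is at most $2$ and that of $v_\alpha$ is at most $3\sqrt{1-\alpha}$. By Lemma A.2(ii), such a factor $f$ satisfies $|\langle f,\phi\rangle|\le15(\phi^\top H\phi)^{1/4}$ for every unit $\phi$.

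Apply this to $\phi_1,\dots,\phi_h$ and to their orthogonal complement in $\mathbb R^m$. We obtain coefficients $|\theta_i|\le15$ with
$$\Big\|f-\sum_{i=1}^h\theta_i\varphi_i\Big\|_\infty\le\varepsilon':=15\sqrt m\,\sigma_{h+1}^{1/4}+\frac{3(1-\gamma)^m}\gamma,$$
where $\sigma_{m+1}=0$. The last term accounts for lags $m$ and beyond.

*Unit coefficient norm.* Represent $\sum_i\theta_i\varphi_i$ at depth $k_0=225h$ as follows. Give weight $\theta_i/k_0$ to each multi-index with $i$ in one position and $0$ elsewhere. This array has squared norm $\sum_i\theta_i^2/k_0\le1$.

*Products.* When filters are multiplied, their coefficient arrays are tensored, so depths add and norms multiply. Padding with $\varphi_0$, we approximate each $\psi_j(z/\rho)$ at depth $k=k_0N$ with coefficient norm at most $1$. On $\mathbb T$, its leading factor is bounded by $1/\gamma$ and its other factors by $1$. The uniform error is thus at most $((1+\varepsilon')^N-1)/\gamma\le2N\varepsilon'/\gamma$, provided $N\varepsilon'\le1$.

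Combining these arrays with the matrices $M_j^\pi$ gives radius $R=\sqrt NR_M$. By Cauchy–Schwarz, the additional control error up to time $T$ is at most
$$R\cdot\frac{2N\varepsilon'}\gamma\cdot\frac{\kappa^2W\sqrt T}\gamma.$$
By Lemma A.2(i), this is at most $\varepsilon W/2$ for some $m=\tilde O(1/\gamma)$ and $h=\tilde O(1)$. Then $k=225hN=\tilde O(D)$. ∎

## B Learning Results

**Lemma B.1.** *Let $\pi$ be a real-pole LDC. Suppose $\|M^\pi\|\le R_M$ and $\|u_t(M^\pi)-u^\pi_t\|\le\sqrt pW/\sqrt T$ for all $t\le T$. With $R_M$ and $\eta$ as in Theorem 4.2, Algorithm 1 has regret at most $24G\kappa^{18}pW^2\gamma^{-13/2}\sqrt T$ against $\pi$.*

*Proof.* Bessel's inequality and (7) give $\sum_j\|f_{t,j}\|^2\le F^2$, so $\|u_t(M)\|\le F\|M\|$. By (7) and (8), also $\|u_t^\pi\|\le FR_M$. For any controls,
$$y_t=y_t^{\rm nat}+\sum_{i\ge1}CA^{i-1}Bu_{t-i},\qquad\|CA^{i-1}B\|\le\kappa^3(1-\gamma)^{i-1}.\tag{9}$$
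Hence the observations and controls of the algorithm, of $\pi$, and of every feasible $M$ are bounded by $\mathcal R=3\kappa^9\sqrt pW/\gamma^3$.

Each $\ell_t$ is a convex function composed with an affine map. On the feasible ball, its subgradients are bounded by
$$\mathcal L=2G\mathcal R\kappa^3F/\gamma=12G\kappa^{14}\sqrt pW^2\gamma^{-11/2}.$$
The guarantee for online gradient descent [21] gives
$$\sum_t\big(\ell_t(M^t)-\ell_t(M^\pi)\big)\le\frac{R_M^2}{2\eta}+\frac{\eta\mathcal L^2T}2.$$

Since $\|M^t-M^{t-i}\|\le i\eta\mathcal L$, (9) gives $\|y_t-y_t(M^t)\|\le\kappa^3F\eta\mathcal L/\gamma^2$. Therefore
$$\sum_t\big(c_t(y_t,u_t)-\ell_t(M^t)\big)\le\frac{\eta\mathcal L^2T}{2\gamma}.$$
Our step size equals $R_M\sqrt\gamma/(\mathcal L\sqrt T)$, so these two bounds sum to at most $18G\kappa^{18}pW^2\gamma^{-13/2}\sqrt T$.

Finally, the hypothesis and (9) give
$$\sum_t\big(\ell_t(M^\pi)-c_t(y_t^\pi,u_t^\pi)\big)\le6G\kappa^{12}pW^2\gamma^{-4}\sqrt T.$$
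Adding the three bounds proves the lemma. ∎

## C Lower Bounds

### C.1 The resonant family

We prove Lemma 4.6. In both constructions, $P=1/(z-\alpha_1)$ and the closed loop has poles $\lambda,\bar\lambda$, where
$$\lambda=(1-1/\tau)e^{i\nu},\qquad\nu\in(2\pi/\tau)\mathbb Z.$$
There is one controller for each $\nu$ in a given interval. Let $r_\nu$ be the residue of $S$ at $\lambda$. We will arrange that
$$\mathcal F\subset\Pi,\qquad|\mathcal F|\gtrsim D,\qquad\gamma\lesssim|r_\nu|\lesssim1.\tag{10}$$
We first choose a large absolute constant $C_2$, and then take $C_1$ much larger.

**The lead–lag class.** Let $\alpha_1=1/2$, $\tau=\lfloor\min\{\mu/C_2,1/\gamma\}\rfloor\ge100$ and $\nu\in[0.8,1.2]$. Set
$$A_\pi=2\,\mathrm{Re}\,\lambda-\tfrac12\in[0.2,0.9],\qquad B_\pi=1,\qquad C_\pi=A_\pi/2-|\lambda|^2.$$
Then $K$ has no finite zeros, and
$$S=\frac{(z-1/2)(z-A_\pi)}{(z-\lambda)(z-\bar\lambda)}.$$
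The $2\times2$ matrix $\mathcal A$ has bounded entries, and its eigenvalues $\lambda,\bar\lambda$ are at least $1$ apart. Its spectral projectors are therefore bounded, and $\|\mathcal A^i\|\lesssim(1-\gamma)^i$. Also $\|S\|_\infty\lesssim\tau$, $|r_\nu|\asymp1$, and there are $\gtrsim\tau$ frequencies. This gives (10).

**The class $\Pi(\mu,g)$.** Here we place the resonance at a low frequency where the loop gain is high, so that it raises the sensitivity only moderately. Set
$$\bar\mu=\min\{\mu/C_2,1/\gamma\},\qquad\bar g=\min\{g/C_2,(\bar\mu\gamma)^{-2/3}\}.$$
Both are at least $1$, and $\bar\mu\bar g\ge D/C_2^2$. Choose
$$\omega=\frac1{100\sqrt{\bar g}},\qquad\tau=\lfloor\bar\mu\bar g^{3/2}\rfloor\le1/\gamma.$$
Then $\omega\tau\asymp\bar\mu\bar g$ and $\omega^3\tau\asymp\bar\mu$, with constants independent of $C_2$. Since $D\ge C_1$, we have $\omega\tau\ge100$.

Let $\nu$ range over $[\omega,2\omega]$, which gives $\gtrsim D$ frequencies. For each of them, $|1-\lambda|\le3\omega$ and $\mathrm{Im}\,\lambda\ge\omega/2$. Put
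$$\alpha_j=1-j\omega\quad(1\le j\le4),\qquad\alpha_5=0.4+10\omega-2(1-\mathrm{Re}\,\lambda)\in[0.4,0.5].$$
All five numbers lie in $(0,1-\gamma]$. Prescribe the open-loop and closed-loop polynomials
$$\chi_o=\prod_{j=1}^5(z-\alpha_j),\qquad\chi_c=(z-\lambda)(z-\bar\lambda)(z-0.7)(z-0.8)(z-0.9).$$
Their roots have the same sum, so $\deg(\chi_o-\chi_c)\le3$. Hence
$$K=\frac{\chi_o-\chi_c}{\prod_{j=2}^5(z-\alpha_j)}$$
is strictly proper, and $S=\chi_o/\chi_c$. We check the requirements in turn.

*Controller.* The residue of $K$ at $\alpha_j$ is
$$-\chi_c(\alpha_j)\Big/\prod_{i\ge2,\ i\ne j}(\alpha_j-\alpha_i).$$
For $j=2,3,4$, the numerator is $\lesssim\omega^2$ and the denominator is $\gtrsim\omega^2$ in absolute value. For $j=5$, both are of order one. Take $A_\pi=\mathrm{diag}(\alpha_2,\dots,\alpha_5)$, let $B_\pi$ be the all-ones vector, and let $C_\pi$ be the row of residues. Conditions 1 and 2 of Definition 3.3 then hold.

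*Internal stability.* The characteristic polynomial of $\mathcal A$ is $\chi_c$. Its roots are simple and differ from every $\alpha_j$. By block inversion, the spectral projector at a root $\xi$ is
$$\mathrm{Res}_\xi(PS)\begin{bmatrix}1\\(\xi I-A_\pi)^{-1}B_\pi\end{bmatrix}\begin{bmatrix}1&C_\pi(\xi I-A_\pi)^{-1}\end{bmatrix},\qquad PS=\frac{\prod_{j\ge2}(z-\alpha_j)}{\chi_c}.$$
At $\lambda$ and $\bar\lambda$, the residue is $\lesssim\omega^3/\omega$ and each vector has norm $\lesssim1/\omega$. Each of the other three roots is at least $0.06$ away from all remaining roots of $\chi_o\chi_c$, so there all three factors are bounded. Thus every projector is bounded, and $\|\mathcal A^i\|\lesssim(1-1/\tau)^i\le(1-\gamma)^i$. This is condition 3.

*Sensitivity and gain.* By symmetry, take $z\in\mathbb T$ with $\mathrm{Im}\,z\ge0$, and put $s=|z-1|+\omega$. Then $|z-\bar\lambda|\asymp s$ and $|z-\alpha_j|\asymp s$ for $j\le4$. Hence
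$$|S(z)|\asymp\frac{s^3}{|z-\lambda|},\qquad\frac1\tau\le|z-\lambda|\le3s.$$
If $|z-1|\le6\omega$, this gives $|S|\lesssim\omega^3\tau\lesssim\bar\mu$. Otherwise $|z-\lambda|\asymp s$ and $|S|\lesssim1$. In both cases,
$$|L|\le1+1/|S|\lesssim\omega^{-2}\lesssim\bar g.$$
For large $C_2$, the controller therefore lies in $\Pi(\mu,g)$.

*Residue.* We have $|r_\nu|=|\chi_o(\lambda)/\chi_c'(\lambda)|\asymp\omega^3$, and $\omega^3\gtrsim1/\tau\ge\gamma$. This completes (10).

**Proof of Lemma 4.6.** In both constructions $y^{\rm nat}=Pw$, so $u^\pi=(S-1)w$. Expand $S-1$ in partial fractions. For $0\le j<\tau$,
$$u^\pi_{l\tau+1+j}=2\theta_l|r_\nu|(1-1/\tau)^j\cos(\nu j+\arg r_\nu)+e_j,\qquad\theta_l=\sum_{i=0}^l\lambda^{i\tau}.$$
Since $\lambda^\tau=(1-1/\tau)^\tau\in(0,1/e]$, we have $\theta_l\in[1,2]$. The vector $(e_j)$ lies in the span $U$ of $(0.7^j)$, $(0.8^j)$ and $(0.9^j)$, and is zero in the first construction. All residues of $S$ are bounded, so $|u_t^\pi|\lesssim1$.

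Multiply coordinate $j$ by $(1-1/\tau)^{-j}$. This increases distances by a factor of at most $3$. The cosine vectors for distinct $\nu$ are orthogonal, each with squared norm $\tau/2$.

For an orthonormal family, the squared projections onto a subspace sum to at most its dimension. By (10), $\dim(V+U)\le D/C_1+3\le|\mathcal F|/2$ when $C_1$ is large. Consequently,
$$\frac1{|\mathcal F|}\sum_{\pi\in\mathcal F}\mathrm{dist}(u^\pi|_{I_l},V)^2\ge\frac19\cdot\frac12\cdot2\tau\min_\nu|r_\nu|^2\gtrsim\gamma^2\tau.\qquad∎$$

### C.2 Stacked Hankel filters

**Proof of Lemma 4.7.** All distances are in $\|\cdot\|_{(\tau)}$. Lemma A.2(i) and $\tau\le1/\gamma$ give $\mathrm{dist}(v_\alpha,\mathcal W_j)\le2^{-j}/\gamma$. On the first $\tau\le m$ coordinates, the eigenvalue equation reads
$$\varphi_i=\sigma_i^{-3/4}\int_0^{1-\gamma}\langle v_\alpha,\phi_i\rangle\,v_\alpha\,d\alpha,$$
and Cauchy–Schwarz gives $\int_0^{1-\gamma}|\langle v_\alpha,\phi_i\rangle|\,d\alpha\le\sigma_i^{1/2}$. Hence
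$$\mathrm{dist}(\varphi_i,\mathcal W_j)\le\sigma_i^{-1/4}2^{-j}/\gamma.$$
This distance is also at most $\|\varphi_i\|_{(\tau)}\le\sigma_i^{1/4}\gamma^{-1/2}$. The geometric mean of the two bounds eliminates the eigenvalue:
$$\mathrm{dist}(\varphi_i,\mathcal W_j)\le2^{-j/2}/\gamma.$$
Moreover $\|\varphi_i\|_{(\tau)}\le1/\gamma$, because $\sigma_i\le\mathrm{tr}\,H\le1/\gamma$. Both bounds also hold for $\varphi_0=1$.

Telescoping the best approximants, write $\varphi_i=\sum_{l\ge0}f^{(l)}$ on the first $\tau$ coordinates, with $f^{(l)}\in\mathcal W_l$ and $\|f^{(l)}\|_{(\tau)}\le3\cdot2^{-l/2}/\gamma$. Then
$$\sum_{l\ge0}2^{l/4}\|f^{(l)}\|_{(\tau)}\le\frac{20}\gamma.$$
Expand a product of $k$ such series. The terms with $l_1+\dots+l_k\le j$ lie in $\mathcal W_j$. By submultiplicativity, the remaining terms have total seminorm at most $2^{-j/4}(20/\gamma)^k$. ∎
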